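# The Price of Removing Spurious Features in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much larger the embeddings of a vertical federated model may have to become when its spurious features are removed. The analysis of LESS-VFL (Castiglia et al., 2023) assumes that the trained architecture represents the regression function exactly, and then removal is free. We show that this fails under a vanishing approximation error. Consider Gaussian features whose significant parts are independent across parties. Let $\rho$ be the largest canonical correlation between significant and spurious features, and let $\kappa=1/(1-\rho^2)$. We construct tasks where embeddings of size $k$ give vanishing excess risk, while every model without spurious features needs size $k^{\kappa-o(1)}$. We also prove that this is the worst case. Preserving excess risk $\varepsilon$ up to a constant factor can require size $\varepsilon(k/\varepsilon)^{\kappa-\eta}$, and size $O(\varepsilon(k/\varepsilon)^{\kappa+\eta})$ always suffices, for any small $\eta>0$ and any number of features. The upper bound rests on a Loomis–Whitney inequality for approximate descriptions of functions.

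## 1 Introduction

Federated learning lets organizations train a common model while their records stay where they were collected (Kairouz et al., 2021). In vertical federated learning (VFL), the parties hold different features of the same samples. Each party compresses its features into an *embedding*, and a server predicts the label from the embeddings. An embedding is sent for every sample, in training and in deployment, so its size is a recurring cost.

Feature selection aims to delete *spurious* features, those on which the regression function does not depend. Castiglia et al. (2023) proposed LESS-VFL, which first prunes embedding components and then prunes features. One might expect the two kinds of pruning to help each other, since a party with fewer features has less to say. Under the exact realizability assumption of that work, they never conflict.

Now consider a laboratory that holds thousands of test results, and a clinic that knows which test is relevant. The label is the result of that test. The laboratory also holds a noisy referral record. This record is spurious, because it adds nothing once the clinic's features are known. Yet it tells the laboratory which results are worth sending. This leads to our question: *if a VFL model is accurate but not exact, how much must its embeddings grow when the spurious features are removed?*

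**Related Work.** Dinh and Ho (2020) analyze group lasso for centralized analytic networks, and Castiglia et al. (2023) adapt their framework to VFL. Both assume realizability. Communication lower bounds for vertically split data, such as those of Tan and Han (2026), concern the cost of estimation. We study the size of the final model when the distribution is known.

The qualitative effect has been observed before. Kohavi and John (1997) note that an irrelevant feature can help a restricted model class. The closest work is by Xu, Zhu and Chen (2014), who show by example that reducing distributed data to sufficient statistics before quantization can be suboptimal. Misra, Goyal and Varshney (2011) show large gains from communication between encoders in high-resolution quantization. To our knowledge, neither the growth rate of the penalty in terms of correlation nor a dimension-free upper bound was known (Table 1).

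*Table 1. Results on discarding features that the label does not depend on.*

| Work | Distributed features | Allows approximation error | Price of removal |
|---|:-:|:-:|---|
| Dinh and Ho (2020) | ✗ | ✗ | None |
| Castiglia et al. (2023) | ✓ | ✗ | None |
| Xu et al. (2014) | ✓ | ✓ | Can be positive |
| This work | ✓ | ✓ | Sharp exponent $1/(1-\rho^2)$ |

Our example combines the standard lower bound for indexing (Kremer et al., 1999) with extreme coordinates of correlated vectors. Such extremes have been used for agreement distillation (Guruswami and Radhakrishnan, 2016) and correlation estimation (Hadar and Shayevitz, 2019). Our upper bound is modeled on the inequalities of Loomis and Whitney (1949) and Finner (1992). Its proof uses the telescoping argument for Bayesian mixtures, as in Yang and Barron (1999).

**Contributions.**

- We formalize the price of removing spurious features in Section 2.
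- We construct tasks on which removal raises the embedding size from $k$ to $k^{\kappa-o(1)}$ in Section 3.
- We prove that the exponent is sharp, jointly in size and accuracy, in Section 4.
- We show in Section 5 that a constant-factor loss in risk is unavoidable, and that the price can be exponential for non-Gaussian features.

## 2 Problem Formulation and Background

There are $M$ parties and a server. Party $m$ holds $x_m=(s_m,z_m)$. We write $s=(s_1,\dots,s_M)$ for the significant features and $z=(z_1,\dots,z_M)$ for the spurious ones. The label is $f(s)$ plus independent centered Gaussian noise, where $f$ takes values in $[-1,1]$. All functions are Borel, and logarithms are natural.

A *model* consists of embeddings $h_1,\dots,h_M$ and a server function $g$. Its *excess risk* is
$$\mathbb E\big(f(s)-g(h_1(x_1),\dots,h_M(x_M))\big)^2 .$$

**Definition 2.1.** A model is *clean* if each $h_m$ depends only on $s_m$. It has *size* $k$ if each $h_m(x_m)$ is discrete with entropy at most $k$. We write $\mathcal E(k)$ for the infimum of the excess risk over models of size $k$, and $\mathcal E_{\rm cl}(k)$ for the infimum over clean models of size $k$.

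Size measures the average communication per party and per sample. Problem (1) of Castiglia et al. (2023) minimizes the risk subject to zero input weights on spurious features, so all its feasible models are clean. Our lower bounds therefore apply to any algorithm for that problem, with any amount of data.

We also count the components of real-valued embeddings. Some regularity is then needed, since one real number can encode many. A model is *$A$-regular* if its embedding components lie in $[-1,1]$ and its server is $A$-Lipschitz on the cube in the maximum norm. Rounding each component to one of $\lceil A/t\rceil$ values changes the prediction of such a model by at most $t$. An *analytic network* is a model with affine input and output layers and analytic hidden layers, as in Castiglia et al. (2023).

**Why not set the spurious weights to zero?** If a network computes $f$ exactly, substituting $z=0$ gives a clean network with the same predictions (Dinh and Ho, 2020, Lemma 3.1). If $z$ is independent of $s$, like the noise features in the LESS-VFL experiments, then some fixed value of $z$ does at least as well as the average. Outside these two cases, accuracy on typical pairs $(s,z)$ says little about accuracy when $z$ is frozen.

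## 3 Construction

We now describe a two-party version of the laboratory example. Fix $0<\lambda<\rho<1$, a threshold $\tau>0$ and an integer $K$.

**Features.** Let $a,u,u'$ be independent standard Gaussian vectors in $\mathbb R^K$. Party 1 holds the significant features $a$ and the spurious features
$$z=\rho u+\sqrt{1-\rho^2}\,u' .$$
Party 2 holds the significant features $u$. The feature covariance has condition number $(1+\rho)/(1-\rho)$ for every $K$.

**Labels.** Put $\sigma_j=\operatorname{sign}(a_j)$. Let $J=j$ if $u_j$ is the only coordinate of $u$ above $\tau$, and let $J=0$ if there is no such $j$. The regression function is
$$f_0(a,u)=\sum_{j=1}^K\sigma_j\mathbf 1\{J=j\}.$$
We use the notation
$$p=\Pr(u_1>\tau),\quad p'=\Pr(z_1>\lambda\tau),\quad \psi=\Pr(z_1\le\lambda\tau\mid u_1>\tau),$$
$$\nu=\Pr(J\ne0)=Kp(1-p)^{K-1}.$$

**A model that uses the spurious features.** Party 1 sends the sparse vector $(\sigma_j\mathbf 1\{z_j>\lambda\tau\})_j$, and party 2 sends $J$. The server outputs entry $J$ of the vector, or $0$ if $J=0$. A Bernoulli variable with mean $t$ has entropy at most $t\ln(e/t)$, and $p'\ge p$. Hence this model has
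$$\text{size at most } Kp'\ln(2e/p)\quad\text{and excess risk } \nu\psi. \tag{1}$$
When $K\approx1/p$ and $\lambda\approx\rho$, the size is about $K^{1-\rho^2}$. A clean model needs size of order $K$.

**Analytic labels.** Let $b_j=(1+\tanh(\Lambda(u_j-\tau)))/2$ and
$$f_\Lambda(a,u)=\sum_{j=1}^K\tanh(\Lambda a_j)\,b_j\prod_{i\ne j}(1-b_i). \tag{2}$$
This is an analytic network with one tanh layer per party and a polynomial server. It takes values in $[-1,1]$ and converges to $f_0$ in $L^2$ as $\Lambda\to\infty$. With this network as the generating model, Assumptions 4.1 and 4.2 of Castiglia et al. (2023) hold, and the non-significant features are exactly $z$.

## 4 Theoretical Analysis

We make one assumption on the features.

**Assumption 4.1.** The vector $(s,z)$ is jointly Gaussian, the blocks $s_1,\dots,s_M$ are independent, and
$$\operatorname{Cov}(s\mid z)\succeq\kappa^{-1}\operatorname{Cov}(s).$$

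The last condition says that the largest canonical correlation $\rho$ between $s$ and $z$ satisfies $1/(1-\rho^2)\le\kappa$. Spurious features may be correlated with each other and with the significant features of any party. We place no restriction on the number of features or on the smoothness of $f$.

### 4.1 Main Result

**Theorem 4.2.** *Fix $\kappa>1$ and $0<\eta<\kappa-1$. There are $c,C>0$, depending only on $\kappa$ and $\eta$, such that the following hold for all $k\ge1$ and $0<\varepsilon\le1$. Write $\beta=k/\varepsilon$.*

*(i) If $\beta\ge C$, there is a two-party task satisfying Assumption 4.1, with labels generated by an analytic network, such that*
$$\mathcal E(k)\le\varepsilon\qquad\text{and}\qquad \mathcal E_{\rm cl}\big(\varepsilon\beta^{\kappa-\eta}\big)\ge\tfrac14\min\{1,\varepsilon\beta^{c}\}.$$

*(ii) Every task satisfying Assumption 4.1 and $\mathcal E(k)\le\varepsilon$ also satisfies*
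$$\mathcal E_{\rm cl}\big(C\varepsilon\beta^{\kappa+\eta}\big)\le CM\varepsilon .$$

For fixed $\varepsilon$, the price of removal is the exponent $\kappa$. At correlation $1/\sqrt2$ the embedding size can be squared, and at correlation $0.9$ the exponent exceeds five. For fixed $k$, the required size grows like $\varepsilon^{-(\kappa-1)}$, so no function of $k$ alone bounds it.

The same exponent governs the number of embedding components.

**Corollary 4.3.** *For $\kappa,\eta$ as above, there are $c,C>0$ with the following properties.*

*(i) For every integer $k\ge C$, there is a two-party task satisfying Assumption 4.1, with labels generated by an analytic network, such that:*

- *some $2k^{\kappa+1}$-regular analytic network with a bilinear server and $k$ components per party has excess risk at most $k^{-c}$;*
- *every clean model with at most $k^{\kappa-\eta}$ components at party 1 has excess risk at least $1/4$, provided it is $\exp(k^{\eta/4})$-regular or its server is affine in the embedding of party 1.*

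*(ii) Under Assumption 4.1, suppose an $A$-regular model, $A\ge 1$, with $k$ components per party has excess risk at most $\varepsilon\le1/4$. Then a clean $MP$-regular analytic network with*
$$P\le C\big(k\ln(A/\varepsilon)/\varepsilon\big)^{\kappa+\eta}$$
*components per party has excess risk at most $CM\varepsilon$.*

Part (i) limits any extension of the guarantee stated for LESS-VFL. The narrow architecture misses realizability by only $k^{-c}$, yet every clean model in it has constant excess risk. This remains true after the embeddings are widened to $k^{\kappa-\eta}$ components.

### 4.2 Proof Sketch

The complete proofs are in the appendices. The argument has four steps:

- (a) A clean model for $f_0$ must describe a constant fraction of the $K$ signs.
- (b) Any accurate model gives short descriptions of $f$ on Gaussian neighborhoods that retain about a $1/\kappa$ fraction of the variance.
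- (c) These descriptions extend over the other parties' features, at the cost of the exponent $\kappa$.
- (d) They then extend over the party's own features, at the cost of a constant factor.

Step (a) is the following lemma.

**Lemma 4.4.** *For $f_0$, a clean model whose first embedding has entropy at most $b$ has excess risk at least $\nu(1-2b/K)$. A clean model whose server is affine in a first embedding with $P$ components has excess risk at least $\nu(1-(P+1)/K)$. Both bounds hold even if the server sees $u$.*

*Proof.* Let $h=h_1(a)$ and $\mu_j=\mathbb E[\sigma_j\mid h]$. Since $u$ is independent of $a$, the best predictor from $(h,u)$ has excess risk $\nu-(\nu/K)\sum_j\mathbb E\mu_j^2$. By Pinsker's inequality and independence of the signs,
$$\sum_j\mathbb E\mu_j^2\le2\sum_jI(\sigma_j;h)\le2H(h)\le 2b.$$

In the affine case we may assume that the risk is finite. For almost every $u$, the prediction as a function of $a$ then lies in a fixed subspace of $L^2$ of dimension at most $P+1$. The $\sigma_j$ are orthonormal, so the squared norms of their projections on this subspace sum to at most $P+1$. ∎

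For steps (b) and (c) we measure description length and error together. A *prior* $\pi$ is the law of a random $[-1,1]$-valued function on a probability space. For a $[-1,1]$-valued function $F$ and $\beta>0$, define
$$\Phi_\beta(\pi,F)=-\frac1\beta\ln\mathbb E_{G\sim\pi}\,e^{-\beta\|G-F\|^2}
=\min_q\Big\{\mathbb E_{G\sim q}\|G-F\|^2+\frac{\mathrm{KL}(q\|\pi)}\beta\Big\}. \tag{3}$$
Here $\|\cdot\|$ is the $L^2$ norm, and the second equality is the Gibbs variational principle. For example, suppose $\pi$ is uniform on $e^k$ functions, one of which is within squared distance $\varepsilon$ of $F$. Then $\Phi_{k/\varepsilon}(\pi,F)\le2\varepsilon$.

Let $(\Omega,\mu)$ be a standard Borel probability space, and give its powers the product measure. For $S\subseteq[n]$, an *$S$-prior* is a family $\pi=(\pi_v)$ of priors on functions on $\Omega^S$, indexed by $v\in\Omega^{[n]\setminus S}$. For $F:\Omega^n\to[-1,1]$, set
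$$\Phi_\beta(\pi,F)=\mathbb E_v\,\Phi_\beta\big(\pi_v,F(\cdot,v)\big).$$

**Theorem 4.5.** *For integers $n\ge0$ and $r,R\ge1$ there is a constant $C_0(n,r,R)$ with the following property. Let $S_1,\dots,S_r\subseteq[n]$ have weights $\omega_l\ge0$ such that*
$$\sum_l\omega_l\ge1\qquad\text{and}\qquad\sum_{l:\,i\in S_l}\omega_l\ge1\quad\text{for every }i\in[n].$$
*Let $L\ge2$ be an integer, let $\beta_l\in\{1,L,\dots,L^R\}$, and put $B=L^n\prod_l\beta_l^{\omega_l}$. Given $S_l$-priors $\pi_l$, there is a prior $\Pi$ such that, for every $F:\Omega^n\to[-1,1]$,*
$$\Phi_B(\Pi,F)\le C_0\sum_l\Phi_{\beta_l}(\pi_l,F).$$

Thus the description lengths of restrictions of $F$ multiply like the volumes of projections in the Loomis–Whitney inequality. The proof describes random slices of $F$ in batches. After $t$ slices have been described, a new slice is about $t$ times cheaper. Using at most $R$ batches keeps the accumulated error bounded.

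Step (d) uses a resampling argument.

**Lemma 4.6.** *Let $X=(X_1,\dots,X_n)$ have independent Euclidean coordinates, and let $T(X)$ take values in a separable Hilbert space. Suppose that for each $i$ there is a random element $Y_i$ with*
$$\mathbb E\|Y_i-T(X)\|^2\le\delta\qquad\text{and}\qquad I(X_i;Y_i\mid X_{-i})\le b.$$
*Then $X$ can be coupled with a copy $X'$ so that $I(X;X')\le nb$ and $\mathbb E\|T(X)-T(X')\|^2\le4n^2\delta$.*

To apply these results, we write each Gaussian vector as a sum of $n$ independent pieces. The spurious features can be simulated from about a $1-1/\kappa$ fraction of the pieces, and by symmetry any such set of pieces will do. The complementary sets form a fractional cover of total weight about $\kappa$, which gives the exponent.

## 5 Further Examples

Two examples show that parts of Theorem 4.2(ii) cannot be strengthened.

**Loss in risk.** No dimension-free enlargement of the embeddings avoids losing a factor $\kappa$ in the risk.

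**Proposition 5.1.** *For $1<\kappa'<\kappa$ there are $k,\varepsilon>0$ such that, for every $b$, some two-party task satisfying Assumption 4.1 has $\mathcal E(k)\le\varepsilon$ and $\mathcal E_{\rm cl}(b)\ge\kappa'\varepsilon$.*

*Proof.* Use the features of Section 3 with $\rho^2=1-1/\kappa$. Let $T=\langle a,u\rangle/\sqrt K$ and $f=\tanh(tT)$. Since $\mathbb ET^6\le225$ and $|\tanh x-x|\le|x|^3/3$, we have $\|f-tT\|\le5t^3$.

Party 1 can send $T'=\rho\langle a,z\rangle/\sqrt K$, rounded to a multiple of $t$. As $\mathbb ET'^2\le1$, the entropy is at most some $k=k(t)$. Also $\mathbb E(T-T')^2=1/\kappa$, so
$$\sqrt{\mathcal E(k)}\le t/\sqrt\kappa+t^2+5t^3=:\sqrt\varepsilon.$$

A law with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to the standard Gaussian. A clean embedding $h(a)$ of entropy at most $b$ therefore has $\mathbb E\|\mathbb E[a\mid h]\|^2\le2b$. Since $\mathbb E[T\mid h,u]=\langle\mathbb E[a\mid h],u\rangle/\sqrt K$,
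$$\sqrt{\mathcal E_{\rm cl}(b)}\ge t\sqrt{1-2b/K}-5t^3 .$$
Choose $t$ small in terms of $\kappa,\kappa'$, and then $K$ large. ∎

**Non-Gaussian features.** A bound on correlation alone does not give a polynomial price. Let party 2 hold a uniform index $J\in[K]$. Let party 1 hold $K$ independent uniform signs $\sigma_j$ and, as a spurious feature, a uniformly random $d$-element set $Z\subseteq[K]$ containing $J$. Take $f=\sigma_J$.

For any function $\phi(\sigma,J)$, the conditional mean given $Z$ is an average of $d$ values sampled without replacement. Its variance is at most $\operatorname{Var}(\phi)/d$. Hence every function of the spurious feature has correlation at most $d^{-1/2}$ with every function of the significant features.

Sending $Z$, the signs on $Z$, and $J$ gives zero excess risk at size $d\ln(2K)$. By the proof of Lemma 4.4, every clean model of size $K/4$ has excess risk at least $1/2$. The price is thus exponential at arbitrarily small correlation.

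## 6 Conclusion

Spurious features can tell a party which of its significant features to communicate. Under Assumption 4.1, removing them raises the required embedding size by the sharp worst-case exponent $1/(1-\rho^2)$. Neither exact realizability nor experiments with independent noise features can reveal this cost.

Our upper bound is an existence result, and its constant grows rapidly as $\eta\to0$. We leave open whether its factor $M$ is necessary, and whether it extends to significant features that are correlated across parties.

## A Proof of Theorem 4.2(i)

Use the construction of Section 3 with $\rho^2=1-1/\kappa$. Assumption 4.1 holds because $\operatorname{Cov}((a,u)\mid z)=\operatorname{diag}(I,I/\kappa)$. Limits below are taken as $\beta\to\infty$, uniformly in $k$ and $\varepsilon$.

Fix $\lambda\in(0,\rho)$ close enough to $\rho$ that $(1-\lambda^2)(\kappa-\eta/2)<1$. Choose $\tau$ so that $p=\beta^{-(\kappa-\eta/2)}$. The Gaussian tail satisfies $\ln\Pr(u_1>t)\sim-t^2/2$, so $p'=p^{\lambda^2+o(1)}$. If $u_1>\tau$ and $z_1\le\lambda\tau$, then $u_1'\le-(\rho-\lambda)\tau$. Thus $\psi\le p^{(\rho-\lambda)^2+o(1)}$. Consequently there is $c>0$ such that, for large $\beta$,
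$$p'/p\le\beta^{1-2c}\qquad\text{and}\qquad\psi\le\beta^{-2c}. \tag{4}$$

Put $\alpha=\min\{1,\varepsilon\beta^c\}$ and $K=\lfloor\alpha/p\rfloor$. Since $\alpha\ge\varepsilon\ge1/\beta$ and $\eta<\kappa-1$, we have $\alpha/p\to\infty$. Also $(1-p)^{K-1}\ge(1-p)^{1/p-1}\ge1/e$. Therefore
$$(1/e-o(1))\,\alpha\le\nu\le\alpha .$$

By (1) and (4), the model of Section 3 has size at most
$$\alpha\beta^{1-2c}\ln(2e/p)\le k\beta^{-c}\ln(2e/p)\le k,$$
and excess risk at most $\alpha\beta^{-2c}\le\varepsilon\beta^{-c}<\varepsilon$.

On the other hand, $\varepsilon\beta^{\kappa-\eta}\le(\alpha/p)\beta^{-\eta/2}=o(K)$. Lemma 4.4 gives
$$\mathcal E_{\rm cl}(\varepsilon\beta^{\kappa-\eta})\ge(1/e-o(1))\,\alpha>\alpha/4 .$$

Replacing $f_0$ by $f_\Lambda$ changes the square root of the excess risk of every model by at most $\|f_0-f_\Lambda\|$. Both strict inequalities therefore persist for large $\Lambda$. ∎

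## B Proof of Theorem 4.2(ii)

### B.1 Additional Notation

We represent a prior by a random seed in a standard Borel space and a function that is jointly measurable in the seed and the input. In (3), $q$ may be taken to be a law for the seed. Every prior below is built by reweighting, mixing and sampling from given ones, so it depends measurably on their parameters.

We use three properties of $\Phi$:

- **(F1)** $\Phi_\beta(\pi,F)$ is nonincreasing in $\beta$ and convex in $\pi$.
- **(F2)** $\Phi_\beta(\pi,F)\le2\Phi_\beta(\pi,F')+2\|F-F'\|^2$.
- **(F3)** $\mathbb E_{G\sim\pi}\|G-F\|^2\le5\Phi_1(\pi,F)$.

The first two follow from the two forms of (3). The third follows from $e^{-t}\le1-t/5$ on $[0,4]$ and $-\ln(1-t)\ge t$.

For a function $G$ on $\Omega'\times\Omega$, write $G_a=G(\cdot,a)$ for its slice at $a\in\Omega$. Write $\pi|_a$ for the law of $G_a$ when $G\sim\pi$. Using the minimizer for $\Phi_\beta(\pi,F)$ on every slice gives
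$$\mathbb E_a\Phi_\beta(\pi|_a,F_a)\le\Phi_\beta(\pi,F). \tag{5}$$
The next lemma improves (5) when approximations of other slices are available.

**Lemma B.1.** *From $\pi$, $\beta$ and a list $\mathcal D=((a_1,Y_1),\dots,(a_t,Y_t))$ of points $a_i\in\Omega$ and functions $Y_i:\Omega'\to[-1,1]$, one can construct a prior $\pi^{\mathcal D}$ with the following property. For any $F$, if the pairs are i.i.d. with $a_i\sim\mu$ and $\mathbb E\|Y_i-F_{a_i}\|^2=\delta$, then for an independent $a\sim\mu$,*
$$\mathbb E\,\Phi_{\beta/t}(\pi^{\mathcal D}|_a,F_a)\le4\Phi_\beta(\pi,F)+6\delta .$$

*Proof.* Put $\gamma=\beta/t$ and $d_i(G)=\|G_{a_i}-Y_i\|^2$. Define $Z_0=1$ and
$$Z_i=\mathbb E_\pi e^{-\gamma(d_1+\dots+d_i)},\qquad \frac{d\pi^i}{d\pi}=\frac{e^{-\gamma(d_1+\dots+d_{i-1})}}{Z_{i-1}},\qquad\pi^{\mathcal D}=\frac1t\sum_{i=1}^t\pi^i .$$
Then $\Phi_\gamma(\pi^i|_{a_i},Y_i)=-\gamma^{-1}\ln(Z_i/Z_{i-1})$. Let $q$ attain $\Phi_\beta(\pi,F)$ in (3). Telescoping and the variational principle give
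$$\frac1t\sum_i\Phi_\gamma(\pi^i|_{a_i},Y_i)=-\frac{\ln Z_t}\beta\le\mathbb E_{G\sim q}\frac1t\sum_id_i(G)+\frac{\mathrm{KL}(q\|\pi)}\beta .$$

For fixed $G$ we have $\mathbb E\,d_i(G)\le2\|G-F\|^2+2\delta$. So the right side has expectation at most $2\Phi_\beta(\pi,F)+2\delta$. By (F2),
$$\frac1t\sum_i\mathbb E\,\Phi_\gamma(\pi^i|_{a_i},F_{a_i})\le4\Phi_\beta(\pi,F)+6\delta .$$
The prior $\pi^i$ depends only on earlier pairs, so $a_i$ may be replaced by $a$ in each term. Convexity in the prior completes the proof. ∎

### B.2 Proof of Theorem 4.5

We use induction on $n$. If $n=0$, then $B\ge\min_l\beta_l$. By (F1) we may take $\Pi=\pi_l$ for an index with the smallest $\beta_l$, and $C_0=1$.

Let $n\ge1$ and $C'=C_0(n-1,r,R)$. Slices are taken in coordinate $n$. Put
$$\mathcal I=\{l:n\in S_l\},\qquad S_l'=S_l\setminus\{n\},\qquad L^{j_*}=\min_{l\in\mathcal I}\beta_l .$$
For $0\le j\le j_*$, let $\beta_l^{(j)}=\beta_l/L^j$ if $l\in\mathcal I$, and $\beta_l^{(j)}=\beta_l$ otherwise. These numbers lie in $\{1,L,\dots,L^R\}$. Since $\sum_{l\in\mathcal I}\omega_l\ge1$,
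$$L^{n-1}\prod_l\big(\beta_l^{(j)}\big)^{\omega_l}\le B/L^{j+1}. \tag{6}$$

**Construction of the prior.** We describe a random experiment that does not involve $F$. At stage $j$ it holds, for every $a\in\Omega$, an $S_l'$-prior $\pi^{(j)}_{l,a}$ for functions on $\Omega^{n-1}$.

For $l\notin\mathcal I$, this is always the family $\pi_l$ with coordinate $n$ of its index fixed to $a$. For $l\in\mathcal I$, we start from $\pi^{(0)}_{l,a}=(\pi_{l,v}|_a)_v$. At each stage $j<j_*$, put $t=L^{j+1}$ and proceed as follows.

1. For each $a$, apply the induction hypothesis to the priors $\pi^{(j)}_{l,a}$ with parameters $\beta_l^{(j)}$. Call the resulting prior $\Pi^{(j)}_a$.
2. Draw a batch of $t$ independent pairs, with $a_i\sim\mu$ and $Y_i\sim\Pi^{(j)}_{a_i}$.
3. For each $l\in\mathcal I$ and each $v$, apply Lemma B.1 to the original prior $\pi_{l,v}$, the parameter $\beta_l$, and the list $(a_i,Y_i(\cdot,v))_{i\le t}$. The slices at $a$ of the resulting priors form $\pi^{(j+1)}_{l,a}$.

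At stage $j_*$, fix $l\in\mathcal I$ with $\beta_l^{(j_*)}=1$. Define $\widehat F$ on $\Omega^n$ by letting $\widehat F_a(\cdot,v)$ be the mean of the member of $\pi^{(j_*)}_{l,a}$ with index $v$. Let $\Pi$ be the law of $\widehat F$. Its seed is the sequence of batches.

**Analysis.** Fix $F$ and put $\Delta=\sum_l\Phi_{\beta_l}(\pi_l,F)$. Modify step 2 by drawing $Y_i$ from the minimizer in (3) for $\Phi_{B/t}(\Pi^{(j)}_{a_i},F_{a_i})$. Let $q$ be the law of the seed in this modified experiment. All expectations below refer to it. Define
$$\Delta_j=\mathbb E\sum_l\mathbb E_a\Phi_{\beta_l^{(j)}}\big(\pi^{(j)}_{l,a},F_a\big).$$
By (5), $\Delta_0\le\Delta$.

Let $\delta_j=\mathbb E\|Y_i-F_{a_i}\|^2$ for a pair drawn at stage $j$. Let $D_j$ be the expected relative entropy between the modified and original laws of that batch, given the earlier batches. The $t$ pairs are conditionally i.i.d., so each contributes $D_j/t$. By (3), (6), (F1) and the induction hypothesis,
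$$\delta_j+\frac{D_j}B=\mathbb E\,\mathbb E_a\Phi_{B/t}\big(\Pi^{(j)}_a,F_a\big)\le C'\Delta_j. \tag{7}$$

For $l\in\mathcal I$, apply the bound of Lemma B.1 conditionally on the earlier batches, and then average over those batches and over $v$. The terms with $l\notin\mathcal I$ do not change. This gives
$$\Delta_{j+1}\le4\Delta+6r\delta_j\le4\Delta+6rC'\Delta_j,$$
and hence $\Delta_j\le(4+6rC')^j\Delta$.

By (F3) and Jensen's inequality, $\mathbb E\|\widehat F-F\|^2\le5\Delta_{j_*}$. By the chain rule, $\mathrm{KL}(q\|\Pi)\le\sum_{j<j_*}D_j$. Substituting $q$ in (3), and using (7) and $j_*\le R$, we obtain
$$\Phi_B(\Pi,F)\le5\Delta_{j_*}+C'\sum_{j<j_*}\Delta_j\le(5+RC')(4+6rC')^R\,\Delta. \qquad ∎$$

### B.3 Proof of Lemma 4.6

Define update $i$ as follows. Given $X$, draw $Y_i$ from its conditional law. Then redraw coordinate $i$ from its conditional law given $(X_{-i},Y_i)$, and call the new vector $\widetilde X$.

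The pairs $(\widetilde X,Y_i)$ and $(X,Y_i)$ have the same law. So the update preserves the law of $X$ and moves $T(X)$ by at most $2\sqrt\delta$ in root mean square. By data processing and independence of the coordinates,
$$I(X;\widetilde X_i)\le I(X_{-i},Y_i;\widetilde X_i)=I(X_i;Y_i\mid X_{-i})\le b .$$

Apply updates $1,\dots,n$ in order, with fresh randomness, to obtain $X=X^{(0)},\dots,X^{(n)}=X'$. The triangle inequality gives the error bound. The chain rule and the Markov property give
$$I(X;X')\le\sum_iI(X,X'_{<i};X_i')=\sum_iI(X^{(i-1)};X_i')\le nb. \qquad ∎$$

### B.4 Completing the Proof

Each party may apply an affine change of variables to its own significant features and discard degenerate directions. We may therefore assume $s\sim N(0,I)$. Fix a model of size $k$ and excess risk at most $2\varepsilon$, and clip its server to $[-1,1]$.

Choose positive integers $\ell\le n$ and $R$ with $\kappa\le n/\ell\le\kappa+\eta/2$ and $n/R\le\eta/2$. Put $\theta=\ell/n$. For $l\in[n]$, let $S_l$ be the cyclic interval of length $\ell$ in $[n]$ that starts at $l$, with weight $\omega_l=1/\ell$. Take $L=\max\{2,\lceil\beta^{1/R}\rceil\}$ and $\beta_l=L^R\ge\beta$. These choices satisfy the hypotheses of Theorem 4.5, with
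$$B=L^{n+Rn/\ell}\le2^{n+Rn/\ell}\,\beta^{\kappa+\eta}. \tag{8}$$

**Step 1: Local descriptions.** The residual $s-\mathbb E[s\mid z]$ is Gaussian, is independent of $z$, and has covariance at least $\theta I$. On an enlarged probability space we can therefore write
$$s=w+\xi,\qquad w\sim N(0,(1-\theta)I),\qquad\xi\sim N(0,\theta I),$$
with $\xi$ independent of $(w,z)$.

Fix a party $m$, and use the subscript $-$ for all other parties. Let $U=h_m(w_m+\xi_m,z_m)$ be its message. Given $(w,z)$, this message determines the function
$$G_U(\zeta)=g\big(U,h_-(w_-+\zeta,z_-)\big),$$
where $\zeta$ has the law of $\xi_-$. Let $\pi_{w,z}$ be the conditional law of $G_U$ given $(w,z)$. Keeping only the term of the actual message in the first form of (3) gives
$$\Phi_\beta\big(\pi_{w,z},f(s_m,w_-+\cdot)\big)\le\|G_U-f(s_m,w_-+\cdot)\|^2+\frac1\beta\ln\frac1{\Pr(U\mid w,z)} .$$

The first term averages to the excess risk of the model. The second averages to $H(U\mid w,z)/\beta\le\varepsilon$. Let $\pi_w$ be the mixture of $\pi_{w,z}$ over $z$ given $w$. Since $\xi_m$ is independent of $(w,z)$, convexity yields
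$$\mathbb E\,\Phi_\beta\big(\pi_w,f(w_m+\xi_m,w_-+\cdot)\big)\le3\varepsilon. \tag{9}$$
In (9), the vectors $w_m$, $w_-$ and $\xi_m$ are independent.

**Step 2: The other parties' features.** Let $\Omega$ be the space of $s_-$, with $\mu=N(0,I/n)$. For a value $x$ of $s_m$, define
$$F^x(u_1,\dots,u_n)=f(x,u_1+\dots+u_n).$$
For fixed $w_m$, define an $S_l$-prior as follows. Given $(u_i)_{i\notin S_l}$, set $w_-=\sum_{i\notin S_l}u_i$, draw $G\sim\pi_{(w_m,w_-)}$, and return the function $G(\sum_{i\in S_l}u_i)$.

The two sums have the joint law of $(w_-,\xi_-)$. By (9) and (F1), the value of $\Phi_{\beta_l}$ for this $S_l$-prior at $F^{w_m+\xi_m}$ has expectation at most $3\varepsilon$. Apply Theorem 4.5 for each $w_m$. The resulting prior $\Pi_{w_m}$ does not depend on $\xi_m$, and
$$\mathbb E\,\Phi_B\big(\Pi_{w_m},F^{w_m+\xi_m}\big)\le\delta:=3nC_0(n,n,R)\,\varepsilon. \tag{10}$$

**Step 3: The party's own features.** Write $s_m=X_1+\dots+X_n$ with independent $X_i\sim N(0,I/n)$, and put $T(X)=F^{s_m}$. Let $W_i=\sum_{j\notin S_i}X_j$. This is a function of $X_{-i}$, and $(W_i,s_m-W_i)$ has the law of $(w_m,\xi_m)$.

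Draw $Y_i$ from the minimizer $q_X$ in (3) for $\Phi_B(\Pi_{W_i},T(X))$. By (10),
$$\mathbb E\|Y_i-T(X)\|^2\le\delta,\qquad I(X_i;Y_i\mid X_{-i})\le\mathbb E\,\mathrm{KL}(q_X\|\Pi_{W_i})\le B\delta .$$
Take $X'$ from Lemma 4.6 and put $s_m'=\sum_iX_i'$. With $s_-$ independent of $(s_m,s_m')$,
$$I(s_m;s_m')\le nB\delta,\qquad\mathbb E\big(f(s_m,s_-)-f(s_m',s_-)\big)^2\le4n^2\delta .$$

**Step 4: Deterministic embeddings.** We use Theorem 1 of Li and El Gamal (2018). It states that for random variables $V,V'$ on Polish spaces with finite mutual information $I$, there is a variable $\Xi$ independent of $V$ such that $V'$ is a function of $(V,\Xi)$ and
$$H(V'\mid\Xi)\le I+\log_2(I+1)+4,$$
with all quantities in bits. In natural units, the right side is at most $3I+3$.

Apply this to $(s_m,s_m')$. By Markov's inequality, some value of $\Xi$ makes both the entropy and the error at most three times their average bounds. Fixing that value gives a discrete embedding $\bar h_m(s_m)$ with
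$$H(\bar h_m(s_m))\le9nB\delta+9,\qquad\mathbb E\big(f(s)-f(\bar h_m(s_m),s_-)\big)^2\le12n^2\delta. \tag{11}$$

**Step 5: The server.** Construct $\bar h_m$ for every party, write $\bar h$ for the tuple of messages, and let the server output $\mathbb E[f(s)\mid\bar h]$. This model is clean. Given $\bar h$, the blocks $s_m$ remain independent. The Efron–Stein inequality and (11) bound the excess risk by
$$\mathbb E\operatorname{Var}(f\mid\bar h)\le\sum_m\mathbb E\operatorname{Var}\big(f\mid\bar h_m(s_m),s_{-m}\big)\le12n^2M\delta\le CM\varepsilon .$$
By (8), (11) and $\varepsilon\beta^{\kappa+\eta}\ge k\ge1$, the size is at most $C\varepsilon\beta^{\kappa+\eta}$. ∎

## C Proof of Corollary 4.3

**Part (i).** Use the parameters of Appendix A with $\varepsilon=1$ and $\beta=k$. Then
$$K=\lfloor k^{\kappa-\eta/2}\rfloor,\qquad Kp'\le k^{1-2c},\qquad\psi\le k^{-2c},\qquad\nu\ge1/e-o(1).$$
We compress the sparse vector with a random sign sketch, as in Alon et al. (1999). Draw $\phi_1,\dots,\phi_K$ independently and uniformly from $\{\pm k^{-1/2}\}^k$, and set
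$$h_1=\frac1K\sum_j\sigma_j\mathbf 1\{z_j>\lambda\tau\}\phi_j,\qquad h_2=\sum_j\mathbf 1\{J=j\}\phi_j,\qquad g=K\langle h_1,h_2\rangle .$$
This model is $2kK$-regular.

The signs $\sigma_j$ are independent of each other and of $(u,z)$, and $\mathbb E\langle\phi_i,\phi_j\rangle^2=1/k$ for $i\ne j$. Averaged over the sketch, the excess risk for $f_0$ is therefore at most $\nu\psi+Kp'/k\le2k^{-2c}$. Fix a sketch that achieves this bound. Smooth the signs and indicators as in (2), and use $f_\Lambda$ for the labels. By bounded convergence, the resulting analytic network has excess risk at most $k^{-c}$ when $k$, and then $\Lambda$, are large.

Now take a clean model with $P\le k^{\kappa-\eta}$ components at party 1. If its server is affine in that embedding, Lemma 4.4 gives excess risk at least $1/e-o(1)$ for $f_0$.

If instead it is $A$-regular with $A=\exp(k^{\eta/4})$, round the first embedding so that predictions change by at most $1/k$. The rounded embedding has entropy at most
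$$P\ln\lceil kA\rceil=O(k^{\kappa-3\eta/4})=o(K),$$
so the excess risk is again at least $1/e-o(1)$. Both bounds are uniform over the models, and they remain above $1/4$ for $f_\Lambda$ when $\Lambda$ is large.

**Part (ii).** Round all components so that predictions change by at most $\sqrt\varepsilon$. This gives a model of size $k_1=k\ln(A/\varepsilon)$ and excess risk at most $4\varepsilon$. Theorem 4.2(ii) then gives a clean model of size $k'=O(\varepsilon(k_1/\varepsilon)^{\kappa+\eta})$ and excess risk $O(M\varepsilon)$, with predictions in $[-1,1]$.

At each party, merge all messages of probability below $e^{-k'/\varepsilon}$ into one. By Markov's inequality their total probability is at most $\varepsilon$, so the risk grows by at most $4M\varepsilon$. Each embedding can now be written with $P=O(k'/\varepsilon)$ signs.

Set the server to zero on unused sign patterns and extend it multilinearly to $[-1,1]^{MP}$. The extension is analytic and $MP$-Lipschitz in the maximum norm.

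Networks with one hidden tanh layer are dense in $L^2$ of any probability measure on Euclidean space (Hornik, 1991). Composing with a steep tanh, we can approximate each sign arbitrarily well in $L^2$ by an analytic network on $s_m$ with values in $[-1,1]$. Since the server is bounded and Lipschitz, sufficiently close approximations add at most $\varepsilon$ to the risk. ∎
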